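\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand\eps{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\CC{{\mathcal C}}
\def\D{{\mathcal D}}
\def\F{{\mathcal F}}
\def\HH{{\mathcal H}}
\def\LL{{\mathcal L}}
\def\Sy{{\mathcal S}}
\def\V{{\mathcal V}}
\def\Sreg{\Sigma_{\rm reg}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator*{\osc}{osc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{prf}{\par\noindent{\it Proof:}}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Smoothness and Stationarity of Optimal Dirichlet Curves and Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study the best position of a Dirichlet region for the $p$-Laplacian in a $d$-dimensional domain. The region is a continuum or a finite set, and the cost is an integral functional of the state and its gradient, plus a multiple of the length or of the cardinality. For smooth data with natural growth we prove that, in every dimension, an optimal continuum is a $C^\infty$ curve inside the domain, apart from a relatively closed set of zero length. We then obtain the pointwise condition of optimality for curves and for points. In codimension at least two the normal derivative of the state is infinite, and the condition involves the next term of its asymptotic expansion.

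\section{Introduction}

Given a domain $\Omega\subset\R^d$, a load $f\ge0$ and a compact set $\Sigma\subset\overline\Omega$, let $u=u_\Sigma$ solve
\begin{equation}\label{state}
\begin{cases}
-\dive\big(|\nabla u|^{p-2}\nabla u\big)=f&\hbox{in }\Omega\setminus\Sigma\\
u=0&\hbox{on }\partial\Omega\cup\Sigma,
\end{cases}
\end{equation}
and set
$$\F(\Sigma)=\int_\Omega F(x,u_\Sigma,\nabla u_\Sigma)\,dx.$$
Following Buttazzo and Nayam \cite{BN}, we minimize $\F+\lambda\HH^1$ among closed connected sets and $\F+\lambda\HH^0$ among finite sets. The codimension is $m=d-1$ in the first case and $m=d$ in the second, and $p>m$.

Theorems 4, 5 and 6 of \cite{BN} propose conditions of optimality for planar curves, for points, and for curves in dimension $d>2$; for $p=2$ see also \cite{BMS}. They assume that the data and the optimal set are regular, and the regularity of optimal sets is left open. All three conditions are written with the normal derivatives of $u$ and of an adjoint state $q$ on $\Sigma$. When $m\ge2$, however, $u$ behaves like $r^\alpha$, where $r$ is the distance from $\Sigma$ and
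$$\alpha=\frac{p-m}{p-1}<1,$$
so its normal derivative is infinite and a different condition is needed.

Regularity has since been studied for the compliance $F=f(x)u$ considered in \cite{BS}. For $d=p=2$, Chambolle, Lamboley, Lemenant and Stepanov \cite{CLLS} proved that optimal sets are finite unions of curves, which are smooth if $f$ is. For general $p$, Bulanyi and Lemenant \cite{BL} in the plane and Bulanyi \cite{Bul} in every dimension proved $C^{1,\kappa}$ regularity near $\HH^1$-almost every point. These papers allow rough loads, and use the fact that the compliance is an energy. For costs that are not energies, the closest result we know is \cite{BMMTV}, which concerns $p=2$, costs affine in $u$, and a volume penalization.

Here we treat general smooth integrands, under the growth conditions \eqref{F1}--\eqref{F2}, and assume nothing on the optimal set. We prove that an optimal continuum is a $C^\infty$ curve near $\HH^1$-almost every one of its points in $\Omega$, and that its curvature vector satisfies
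$$\lambda H_\Sigma+\Phi=0,$$
where $\Phi$ is the flux around $\Sigma$ of an explicit tensor built from $u$ and $q$ (Theorems \ref{tplane} and \ref{tcurves}). At an optimal point, $\Phi=0$ (Theorem \ref{tpoints}). Suppose that $m\ge2$ and that $F$ has growth of order less than $p-1$ in the gradient, for instance $F=F(x,u)$. Then, for $y$ normal to $\Sigma$ at $x$,
\begin{equation}\label{exp}
u(x+y)=a|y|^\alpha+b\cdot y+o(|y|),\qquad q(x+y)=a^*|y|^\alpha+b^*\cdot y+o(|y|),
\end{equation}
with $a>0$ and normal vectors $b,b^*$, and
\begin{equation}\label{force}
\Phi=c_{m,p}\,a^{p-2}\big((p-1)a^*b+a\,b^*\big),\qquad
c_{m,p}=\frac{m+p-2}{m}\,\alpha^{p-1}\HH^{m-1}(\mathbb S^{m-1}).
\end{equation}
To our knowledge, the smoothness and the curvature equation for $d>2$ are new even for the compliance, and the partial regularity for general costs is new even for $d=p=2$. We do not describe the exceptional set, which contains the endpoints and the branching points.

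There are two main steps. Lemma \ref{lcomp} shows that, up to a logarithm, the variation of a general cost between nested sets is controlled by that of the compliance. This allows us to follow the scheme of \cite{CLLS,BL,Bul} and reach $C^{1,\kappa}$ regularity. The second step is a bootstrap along the curve, in the spirit of the conormal estimates of \cite{Maz}. It works because the tensor, though unbounded, is integrable on normal slices with a power of $r$ to spare. The leading behaviour $r^\alpha$ of $p$-harmonic functions is known: see \cite{KV} for points and \cite{Lun,LN} for low-dimensional sets, and \cite{AB} for finer estimates at a pole when $p\le d$. We include a proof of the version we need.

\section{Setting of the problem and preliminary estimates}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected open set with smooth boundary. Let $\A(\Omega)$ be the class of compact connected subsets of $\overline\Omega$ of finite length, and $\B(\Omega)$ that of finite subsets of $\Omega$. For $\lambda>0$ we consider
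\begin{equation}\label{P1}
\min\big\{\F(\Sigma)+\lambda\HH^1(\Sigma)\ :\ \Sigma\in\A(\Omega)\big\}\qquad(p>m=d-1),
\end{equation}
\begin{equation}\label{P0}
\min\big\{\F(\Sigma)+\lambda\HH^0(\Sigma)\ :\ \Sigma\in\B(\Omega)\big\}\qquad(p>m=d).
\end{equation}
The existence of minimizers is discussed in \cite{BN}. We shall often use
$$(p-1)(\alpha-1)=1-m,\qquad p(\alpha-1)=\alpha-m,\qquad \sigma:=(p-2)(\alpha-1)=2-m-\alpha.$$

We take $f\in C^\infty(\overline\Omega)$ with $f\ge0$, $f\not\equiv0$. If $m=1$ the set $\Omega\setminus\Sigma$ may be disconnected, and we require $f>0$ in $\Omega$. Thus $u_\Sigma>0$ in $\Omega\setminus\Sigma$ in all cases. The integrand $F(x,u,z)$ is $C^1$, and $C^\infty$ where $z\ne0$. For $u$ in bounded sets and some $\ell\in[0,p]$ it satisfies
\begin{equation}\label{F1}
|F|+|F_x|\le C(1+|z|^p),\qquad |F_u|\le C(f(x)+|z|^p),\qquad |F_z|\le C|z|^{p-1},
\end{equation}
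\begin{equation}\label{F2}
|D^j_{(x,u)}D^k_zF|\le C_{jk}|z|^{\ell-k}\qquad\hbox{for }|z|\ge1\hbox{ and all }j,k\ge0.
\end{equation}
No sign, monotonicity or convexity is required. With $\ell=0$ this covers the compliance, and every smooth $F(x,u)$ when $\min f>0$. With $\ell=p$ one may add terms such as $c(x,u)|M(x)z|^p$, with $M$ invertible. The bounds on $F_u$ and $F_z$ near $z=0$ are a restriction that is not made in \cite{BN}; Remarks \ref{r1} and \ref{r2} show when it can be dropped.

We use the standard theory of the $p$-Laplacian \cite{HKM} and of linear elliptic equations \cite{GT}. In particular, for compact sets $K\subset K'$,
$$0\le u_{K'}\le u_K\le C,\qquad\int_\Omega|\nabla u_K|^p=\int_\Omega fu_K\le C,\qquad-\Delta_pu_K\le f\ \hbox{ in all of }\Omega.$$
Bounded solutions of equations of $p$-Laplace type with smooth coefficients and bounded right-hand side satisfy interior H\"older estimates for the gradient \cite{Tol}. Hence $u_K$ is smooth near the points of $\Omega\setminus K$ where $\nabla u_K\ne0$. The symbol $\simeq$ denotes two-sided bounds up to constants. Put $V(z)=|z|^{p-2}z$. For $z,w\in\R^d$, $N=|z|+|w|$ and $e=N^{p-2}|z-w|^2$, we have
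\begin{equation}\label{el1}
(V(z)-V(w))\cdot(z-w)\simeq e\simeq\tfrac1p|w|^p-\tfrac1p|z|^p-V(z)\cdot(w-z),
\end{equation}
\begin{equation}\label{el2}
N^p\le C(|z|^p+e),\qquad\big|(V(z)-V(w))\cdot z-(p-1)V(z)\cdot(z-w)\big|\le Ce.
\end{equation}
The relations \eqref{el1} are classical. For \eqref{el2}, note that $N^p\le Ce$ if $|z-w|\ge|z|/2$; otherwise use Taylor's formula and $DV(z)z=(p-1)V(z)$.

The first lemma is proved by truncation, as for equations with measure data \cite{BG}. The quantity we truncate is the ratio of the two states.

\begin{lem}\label{lcomp}
Let $K\subset K'\subset\overline\Omega$ be compact and $\D=\int_\Omega f(u_K-u_{K'})$. Then
$$|\F(K)-\F(K')|\le C\D\log(2+1/\D),$$
with $C$ independent of $K,K'$. If $K'\setminus K\subset\overline B_t(x)$ and $u_K\le M$ in $B_{4t}(x)\subset\Omega$, then $\D\le C(t^{d-p}M^p+t^dM)$.
\end{lem}

\begin{prf}
Write $u=u_K$, $\bar u=u_{K'}$, $v=u-\bar u$, $V=V(\nabla u)$, $\bar V=V(\nabla\bar u)$, and let $N,e$ correspond to $z=\nabla u$, $w=\nabla\bar u$. With $\mathcal E(w)=\int(\frac1p|\nabla w|^p-fw)$, the equations and \eqref{el1} give
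$$\int_\Omega e\simeq\mathcal E(\bar u)-\mathcal E(u)=\D/p'.$$
We may therefore assume $\D>0$. For $0<t\le1$ let $E_t=\{v>tu\}$. The function $\min\{v,tu\}-tv=\min\{(1-t)v,t\bar u\}$ lies between $0$ and $\bar u$, so it is a test function for both equations. Subtracting them,
$$\int_{\Omega\setminus E_t}(V-\bar V)\cdot\nabla v+t\int_{E_t}(V-\bar V)\cdot\nabla u=t\int_\Omega(V-\bar V)\cdot\nabla v\le Ct\D.$$
Testing the equation of $u$ with $(v-tu)_+$ gives $\int_{E_t}V\cdot\nabla v\ge t\int_{E_t}|\nabla u|^p$. By \eqref{el2},
$$\int_{E_t}(V-\bar V)\cdot\nabla u\ge(p-1)t\int_{E_t}|\nabla u|^p-C\D\ge ct\int_{E_t}N^p-C\D.$$
Consequently
\begin{equation}\label{level}
\frac1t\int_{\Omega\setminus E_t}e+t\int_{E_t}N^p\le C\D.
\end{equation}
By \eqref{F1}, $|\F(K)-\F(K')|\le C\D+C\int_\Omega(N^pv+N^{p-1}|\nabla v|)$. Outside $E_t$ the last integrand is at most $C(tN^p+e/t)$. By \eqref{level}, its integral is at most $C\D$ on $E_{t/2}\setminus E_t$ and at most $C(t+\D)$ on $\Omega\setminus E_t$. Since $E_1=\emptyset$, the first assertion follows by summing over $t=1,\frac12,\frac14,\dots$ and stopping as soon as $t\le\D$.

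For the second, take a cut-off $\zeta$ supported in $B_{2t}(x)$ and equal to $1$ near $\overline B_t(x)$. Then $\mathcal E(\bar u)\le\mathcal E((1-\zeta)u)$, so $\D\le C\int_{B_{2t}(x)}(|\nabla u|^p+t^{-p}u^p+fu)$. Caccioppoli's inequality concludes the proof.
\end{prf}

\begin{lem}\label{lhol}
Let $p>d-1$. There is $\delta_0>0$ such that, if $K$ is a continuum, $x\in K$, $B_\rho(x)\subset\Omega$ and $K\not\subset B_\rho(x)$, then
$$\sup_{B_{\eps\rho}(x)}u_K\le C\eps^{\delta_0}\sup_{B_\rho(x)}u_K+C\rho^{p'}\qquad(0<\eps<1).$$
In particular, if $K$ is not a point, $u_K$ is continuous in $\Omega$ and vanishes on $K\cap\Omega$.
\end{lem}

\begin{prf}
Let $M=\sup_{B_\rho}u_K+\rho^{p'}$ and $w=M-u_K\ge\rho^{p'}$. Testing $-\Delta_pw\ge-f$ with Moser's function $\zeta^pw^{1-p}$ gives $\int_{B_{\rho/2}}|\nabla\log w|^p\le C\rho^{d-p}$. For a.e. $t<\rho$, the restriction of $u_K$ to $\partial B_t$ is a limit in $W^{1,p}(\partial B_t)\subset C^0(\partial B_t)$ of functions vanishing on the nonempty set $K\cap\partial B_t$. By Morrey's inequality on the sphere, for some such $t\in(\rho/4,\rho/2)$ the oscillation of $\log w$ on $\partial B_t$ is at most $C$. Thus $u_K\le\vartheta M$ on $\partial B_t$, with a fixed $\vartheta<1$. Comparison with a radial solution gives $u_K\le\vartheta M+C\rho^{p'}$ in $B_{\rho/4}$, and we iterate.
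\end{prf}

We now introduce coordinates near a regular piece of $\Sigma$. Let $\CC=I\times\{|y|<r_0\}\subset\R\times\R^m$ be a cylinder around the origin, with variables $(s,y)$, and let $r=|y|$. We write $v\in\Sy^\mu$ if $v$ is smooth for $r>0$ and
$$|D^kv|\le C_kr^{\mu-k}\qquad\hbox{for all }k\ge0,$$
uniformly on compact subsets of $\CC$. Bounded families in $\Sy^\mu$ are those with uniform constants. We set $\Sy^{\mu-}=\bigcap_{\mu'<\mu}\Sy^{\mu'}$. A {\it chart} is a $C^1$ diffeomorphism $\Psi$ from $\CC$ onto an open subset of $\Omega$ such that, for some $\kappa\in(0,1)$,
$$\Psi^{-1}(\Sigma)=\{r=0\},\qquad D\Psi\in\Sy^0,\qquad g-\Id\in\Sy^\kappa,\quad\hbox{where }g=D\Psi^TD\Psi.$$
We shrink $\CC$ when convenient. For an isolated point $x_0$ of $\Sigma$ the chart is $\Psi(y)=x_0+y$; the variable $s$, and all terms containing it, are then omitted.

Suppose that $\Sigma$ is locally a $C^{1,\kappa}$ arc $\gamma$, parametrized by arclength. Complete $\gamma'$ to a rotation $O=(\gamma',n_1,\dots,n_m)$ which is a smooth function of $\gamma'$. With an even mollifier $\varrho$, set
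\begin{equation}\label{chart}
\Psi(s,y)=\int_\R\Big(\gamma(s+rt)+\sum_iy_in_i(s+rt)\Big)\varrho(t)\,dt.
\end{equation}
Each entry of $D\Psi$ is a finite sum of terms
\begin{equation}\label{terms}
c(y/r)\int_\R O_{ij}(s+rt)\tilde\varrho(t)\,dt,\qquad c\in C^\infty(\mathbb S^{m-1}),\quad\tilde\varrho\in C^\infty_c(\R),
\end{equation}
and $r\partial_s$, $r\partial_{y_i}$ preserve such sums. If $O$ is constant, then $D\Psi=O$. Comparing with the constant $O(s)$ we get $|D\Psi-O(s)|\le Cr^\kappa$ and $|D^{k+1}\Psi|\le C_kr^{\kappa-k}$ for $k\ge1$. So \eqref{chart} is a chart.

In any chart, $U=u\circ\Psi$ solves
\begin{equation}\label{eqU}
-\dive\V(g,\nabla U)=\sqrt{\det g}\;f\circ\Psi,\qquad \V(g,z)=\sqrt{\det g}\,(g^{-1}z\cdot z)^{\frac{p-2}2}g^{-1}z.
\end{equation}
The function $r^\alpha$ is $p$-harmonic for $r>0$. The linearization of $\Delta_p$ at $ar^\alpha$ is $(\alpha a)^{p-2}\LL$, where $\LL v=\dive\big(r^\sigma(\Id+(p-2)\nabla r\otimes\nabla r)\nabla v\big)$, that is,
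\begin{equation}\label{LL}
\LL v=r^{\sigma-2}\Big((p-1)\big((r\partial_r)^2-\alpha r\partial_r\big)v+\Delta_{\mathbb S^{m-1}}v+r^2\partial_s^2v\Big).
\end{equation}
Fix $\delta\in(0,\kappa)$, with $\delta<1-\alpha$ if $m\ge2$, and define the barriers
$$w_\eps=r^\alpha+\eps\big(r^{\alpha+\delta}-(s-s_0)^2\big),\qquad|\eps|\le1.$$

\begin{lem}\label{lbar}
There are $c,r_1>0$ such that $\eps\Delta_pw_\eps\ge c\eps^2r^{\delta-m}$ for $|s-s_0|\le1$ and $0<r\le r_1$. In every chart, $U\simeq r^\alpha$ near the origin.
\end{lem}

\begin{prf}
Let $h=r^{\alpha+\delta}-(s-s_0)^2$. If $m\ge2$, then $|\nabla h|+r|D^2h|\le Cr^{\alpha+\delta-1}$, so
$$\Delta_pw_\eps=\eps\alpha^{p-2}\LL h+O(\eps^2r^{2\delta-m}),\qquad\LL h=(p-1)\delta(\alpha+\delta)r^{\delta-m}-2r^\sigma,$$
and $\sigma>\delta-m$. If $m=1$, then $\Delta_pw_\eps=\eps DV(\nabla w_\eps):D^2h$, where $DV(\nabla w_\eps)$ is uniformly elliptic for small $r$ and $D^2h={\rm diag}(-2,\delta(1+\delta)r^{\delta-1})$. The first assertion follows in both cases.

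Replacing $\Delta_p$ by the operator in \eqref{eqU} produces an error $O(r^{\kappa-m})$, which is negligible for $\eps=\pm1$. Consider $\{|s-s_0|<l,\ 0<r<r_1\}$ with $|s_0|\le l$, $l$ small, and $r_1$ so small that $2r_1^\alpha<l^2$. Recall that $U$ is continuous, zero for $r=0$ and positive elsewhere. Hence $cw_1\le U\le Cw_{-1}$ on the boundary of this set, for $c$ small and $C$ large independent of $s_0$. By comparison the same holds inside, and we take $s=s_0$.
\end{prf}

\section{Partial regularity of optimal sets}\label{spart}

In this section $m=d-1$. The decay of the state under a flatness condition, and the replacement of $\Sigma$ by a chord in a ball whose boundary meets it twice, are as in \cite{CLLS,BL,Bul}.

Since $d-p+p\alpha=1+\alpha$, we can fix $\beta\in(0,\alpha)$ and $\kappa>0$ with $d-p+p\beta>1+2\kappa$. We call $K$ {\it $\eps$-flat} in $B_\rho(x)$ if every point of some diameter of this ball is within distance $\eps\rho$ of $K$.

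\begin{lem}\label{ldec}
There is $\eps_0\in(0,1/4)$ with the following property. If $B_R(x)\subset\Omega$, $t\le R\le1$, and a continuum $K$ is $\eps_0$-flat in $B_\rho(x)$ for all $\rho\in[t,R]$, then $u_K\le C(t/R)^\beta$ in $B_t(x)$.
\end{lem}

\begin{prf}
Let $M(\rho)=\sup_{B_\rho(x)}u_K$. Rescale $B_\rho(x)$ to the unit ball, with the given diameter on the $s$ axis. By Lemma \ref{lhol}, on the part $|s|\le1/2$ of the axis $u_K$ is at most $M_1=C\eps_0^{\delta_0}M(\rho)+C\rho^{p'}$. In $\{|s|<1/2,\ 0<r<r_1\}$, with $r_1$ small and fixed, compare the subsolution $u_K$ with $M_1+C(M(\rho)+\rho^{p'})w_{-1}$, where $s_0=0$. This gives
$$M(\tau\rho)\le C(\eps_0^{\delta_0}+\tau^\alpha)M(\rho)+C\rho^{p'}\qquad(\tau\le r_1).$$
Choose $\tau$ and then $\eps_0$ so that $C(\eps_0^{\delta_0}+\tau^\alpha)\le\tau^\beta$, and iterate, using $p'>\beta$.
\end{prf}

Let $\Sreg$ be the relatively open set of points of $\Sigma\cap\Omega$ near which $\Sigma$ is a one-dimensional $C^1$ submanifold without boundary.

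\begin{prop}\label{ppart}
If $\Sigma$ solves \eqref{P1}, then $\HH^1((\Sigma\cap\Omega)\setminus\Sreg)=0$ and $\Sreg$ is of class $C^{1,\kappa}$.
\end{prop}

\begin{prf}
Up to a null set, a continuum of finite length is a countable union of rectifiable simple arcs, and it has density $1$ almost everywhere \cite[Chapter 3]{Fal}. So almost every $x_0\in\Sigma\cap\Omega$, and every $x_0\in\Sreg$, has the following two properties. First, $\HH^1(\Sigma\cap B_t(x_0))/2t\to1$. Second, $x_0=\gamma(0)$ for a simple arc $\Gamma=\gamma([-l,l])\subset\Sigma$, parametrized by arclength, such that $\gamma'(0)$ exists and has norm $1$. Fix such a point.

Choose $R\le1$ so that $B_{2R}(x_0)\subset\Omega$ misses $\gamma(\pm l)$ and $\Sigma$ is $\eps_0/4$-flat in $B_\rho(x_0)$ for all $\rho\le R$. Below, $C$ may depend on $R$ but not on the small number $t_*$. Let $x\in\Gamma$ with $|x-x_0|<\eps_0t_*/8$. Then $\Sigma$ is $\eps_0/2$-flat in $B_\rho(x)$ for $\rho\in[t_*/2,R]$. The function $n(t)=\#(\Sigma\cap\partial B_t(x))$ satisfies
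\begin{equation}\label{coarea}
n(t)\ge2,\qquad\int_0^tn\le\HH^1(\Sigma\cap B_t(x))\qquad(0<t<R).
\end{equation}
Call $t\le t_*$ {\it good} if $n(t)=2$ and $\Sigma$ is $\eps_0/2$-flat in $B_\rho(x)$ for all $\rho\in[t,R]$. For small $t_*$ we have $\HH^1(\Sigma\cap B_{t_*}(x))<\frac52t_*$, so there is a good radius in $(t_*/2,t_*)$.

Let $t$ be good and $\Sigma\cap\partial B_t(x)=\{z_1,z_2\}$. Then $\Sigma'=(\Sigma\setminus B_t(x))\cup[z_1,z_2]$ belongs to $\A(\Omega)$ and is $\eps_0$-flat in $B_\rho(x)$ for $\rho\in[4t/\eps_0,R]$. By Lemma \ref{ldec}, both $u_\Sigma$ and $u_{\Sigma'}$ are at most $Ct^\beta$ in $B_{4t}(x)$. Applying Lemma \ref{lcomp} to $\Sigma\subset\Sigma\cup\Sigma'$ and to $\Sigma'\subset\Sigma\cup\Sigma'$ gives $|\F(\Sigma)-\F(\Sigma')|\le Ct^{1+2\kappa}$. Let $\Gamma_t\subset\overline B_t(x)$ be the subarc of $\Gamma$ from $z_1$ to $z_2$; it passes through $x$. By optimality,
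\begin{equation}\label{almost}
2t\le\HH^1(\Gamma_t)\le\HH^1(\Sigma\cap B_t(x))\le|z_1-z_2|+Ct^{1+2\kappa}\le2t+Ct^{1+2\kappa}.
\end{equation}
Thus $\Gamma_t$ is within Hausdorff distance $Ct^{1+\kappa}$ of $[z_1,z_2]$, and hence of the parallel diameter. If $t_*$ is small, $\Sigma$ is therefore $\eps_0/2$-flat in $B_\rho(x)$ for $\rho\in[t/4,t]$. Also $\int_0^t(n-2)<t/4$, by \eqref{coarea} and \eqref{almost}. So there is a good radius in $(t/4,t/2)$. By induction, every interval $(\rho,4\rho]$ with $\rho<t_*/2$ contains a good radius.

Suppose that $z\in\Sigma\setminus\Gamma$ is very close to $x_0$. Let $x$ be a nearest point of $\Gamma$ and $\rho=|z-x|$. The set $\Sigma\cap B_\rho(z)$ misses $\Gamma$ and has length at least $\rho$. For a good $t\in(2\rho,8\rho]$ this contradicts \eqref{almost}. Hence $\Sigma=\Gamma$ near $x_0$.

Finally, for small $s$ and $\rho$, take $x=\gamma(s)$ and a good $t\in(\rho,4\rho]$. Then $\gamma([s,s+\rho])\subset\Gamma_t$, and the excess of length over chord does not increase on passing to a subarc. So the mean $\bar\gamma'$ of $\gamma'$ on $[s,s+\rho]$ has norm at least $1-C\rho^{2\kappa}$, and
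$$\frac1\rho\int_s^{s+\rho}|\gamma'-\bar\gamma'|^2=1-|\bar\gamma'|^2\le C\rho^{2\kappa}.$$
By Campanato's criterion, $\gamma$ is $C^{1,\kappa}$ near $0$.
\end{prf}

\section{Adjoint state and derivative of the cost}

Let $\Sigma$ be admissible, $u=u_\Sigma$ and $A=DV(\nabla u)$. The matrix $A$ degenerates or blows up at the critical points of $u$, so we work in a weighted space, as is usual for this operator (compare \cite{CF,DS}). Let $\W_0$ be the space of $v\in W^{1,p}_0(\Omega\setminus\Sigma)$ with
$$\|v\|^2:=\int_\Omega A\nabla v\cdot\nabla v\simeq\int_\Omega|\nabla u|^{p-2}|\nabla v|^2<\infty.$$
For $p<2$ we require $\nabla v=0$ a.e. on $\{\nabla u=0\}$, and read $A\nabla v$ as $0$ there. For bounded $v\in W^{1,p}_0(\Omega\setminus\Sigma)$ and $c>0$, testing \eqref{state} with $v^2/(u+c)$ gives
\begin{equation}\label{picone}
\int_\Omega\Big(\frac f{u+c}+\frac{|\nabla u|^p}{(u+c)^2}\Big)v^2=2\int_\Omega\frac v{u+c}\,V(\nabla u)\cdot\nabla v.
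\end{equation}
Using the Cauchy--Schwarz inequality, truncation and $c\to0$, we obtain
\begin{equation}\label{hardy}
\int_\Omega\Big(\frac fu+\frac{|\nabla u|^p}{u^2}\Big)v^2\le C\|v\|^2\qquad\forall v\in\W_0.
\end{equation}
Let $\W$ be the completion of $\W_0$. For $v\in\W$, the function $v$ is defined a.e. on $\{f+|\nabla u|>0\}$ and $\nabla v$ a.e. on $\{A\neq0\}$, and \eqref{hardy} persists. By \eqref{F1}, \eqref{hardy} and the Riesz theorem there is a unique {\it adjoint state} $q\in\W$ with
\begin{equation}\label{adj}
\int_\Omega A\nabla q\cdot\nabla v=\int_\Omega(F_uv+F_z\cdot\nabla v)\qquad\forall v\in\W.
\end{equation}
Here and below $F$ and its derivatives are evaluated at $(x,u,\nabla u)$. On the open subset of $\Omega\setminus\Sigma$ where $\nabla u\ne0$, $q$ is an $H^1_{loc}$ solution of $-\dive(A\nabla q)=F_u-\dive F_z$, hence smooth. For the compliance, $q=u/(p-1)$. Set $G=F_x+q\nabla f$ and
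\begin{equation}\label{T}
T=\big(F+fq-V(\nabla u)\cdot\nabla q\big)\Id+\nabla u\otimes(A\nabla q-F_z)+\nabla q\otimes V(\nabla u).
\end{equation}

\begin{prop}\label{pder}
Let $X\in C^1_c(\Omega;\R^d)$, with $|\nabla u|\ge c>0$ a.e. on its support, and let $\varphi_\eps(x)=x+\eps X(x)$. Then
\begin{equation}\label{der}
\F'(X):=\frac d{d\eps}\Big|_{\eps=0}\F(\varphi_\eps(\Sigma))=\int_\Omega(T:DX+G\cdot X).
\end{equation}
\end{prop}

\begin{prf}
The functions $U_\eps=u_{\varphi_\eps(\Sigma)}\circ\varphi_\eps$ are bounded in $W^{1,p}_0(\Omega\setminus\Sigma)\cap L^\infty$. They solve $-\dive\V(g_\eps,\nabla U_\eps)=f_\eps$, with $g_\eps=D\varphi_\eps^TD\varphi_\eps$ and $f_\eps=(f\circ\varphi_\eps)\det D\varphi_\eps$. Put
$$v_\eps=\frac{U_\eps-u}\eps,\qquad N_\eps=|\nabla u|+|\nabla U_\eps|,\qquad A^\eps=\int_0^1DV(\nabla u+t\eps\nabla v_\eps)\,dt\simeq N_\eps^{p-2}\Id.$$
Products of the form $\infty\cdot0$ are read as $0$. For all $\psi\in W^{1,p}_0(\Omega\setminus\Sigma)$,
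\begin{equation}\label{quot}
\int A^\eps\nabla v_\eps\cdot\nabla\psi=\Lambda_\eps(\psi):=\int\Big(\frac{f_\eps-f}\eps\,\psi-\frac{\V(g_\eps,\nabla U_\eps)-V(\nabla U_\eps)}\eps\cdot\nabla\psi\Big).
\end{equation}

{\it Bounds.} Let $Y_\eps=(f+N_\eps^p)^{1/2}v_\eps$ and $Z_\eps=N_\eps^{(p-2)/2}\nabla v_\eps$. By \eqref{el2} and the boundedness of $\eps v_\eps$, we have $N_\eps^pv_\eps^2\le C|\nabla u|^pv_\eps^2+C|Z_\eps|^2$. Together with \eqref{picone} for $c=1$, this gives $\|Y_\eps\|_2^2\le C\|Y_\eps\|_2\|Z_\eps\|_2+C\|Z_\eps\|_2^2$, so $\|Y_\eps\|_2\le C\|Z_\eps\|_2$. Taking $\psi=v_\eps$ in \eqref{quot}, and using $N_\eps\ge c$ on the support of $X$, gives $\|Z_\eps\|_2^2\le C\|Y_\eps\|_2+C\|Z_\eps\|_2$. Thus $Y_\eps$ and $Z_\eps$ are bounded in $L^2$. In particular $U_\eps\to u$ in $W^{1,p}$.

{\it Limits.} Along a subsequence, $U_\eps$ and $\nabla U_\eps$ converge a.e., and $(Y_\eps,Z_\eps)\rightharpoonup(Y,Z)$ in $L^2$. Put $N_0=2|\nabla u|$. If $p\ge2$, then $v_\eps$ is bounded in $\W$, and we may assume $v_\eps\rightharpoonup\dot u$ there. If $p<2$, H\"older's inequality allows us to assume $v_\eps\rightharpoonup\dot u$ in $W^{1,p}_0(\Omega\setminus\Sigma)$; then $\nabla\dot u=N_0^{(2-p)/2}Z$, so $\dot u\in\W_0$. In both cases Egorov's theorem shows that $Y=(f+N_0^p)^{1/2}\dot u$ where $f+N_0>0$, and $Z=N_0^{(p-2)/2}\nabla\dot u$ where $N_0>0$ (everywhere if $p=2$). We deduce that
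\begin{equation}\label{conv}
\int(a_\eps v_\eps+b_\eps\cdot\nabla v_\eps)\to\int(a_0\dot u+b_0\cdot\nabla\dot u)
\end{equation}
whenever $(a_\eps,b_\eps)\to(a_0,b_0)$ a.e., $|a_\eps|\le C(f+N_\eps^p)$, and either $|b_\eps|\le CN_\eps^{p-1}$ or $b_\eps=A^\eps\nabla\psi$ with $\psi\in\W_0$. Indeed, by Vitali's theorem $(f+N_\eps^p)^{-1/2}a_\eps$ and $N_\eps^{(2-p)/2}b_\eps$ converge strongly in $L^2$, and their limits vanish where $Y$, respectively $Z$, has not been identified.

Passing to the limit in \eqref{quot}, we get for $\psi\in\W_0$, with $V=V(\nabla u)$,
$$\int A\nabla\dot u\cdot\nabla\psi=\Lambda_0(\psi):=\int\Big(\dive(fX)\psi-\big((\dive X)V-DX\,V-A\,DX^T\nabla u\big)\cdot\nabla\psi\Big).$$
Both sides are continuous on $\W$, so we may take $\psi=q$.

{\it The cost.} We have $\F(\varphi_\eps(\Sigma))=\int F(\varphi_\eps,U_\eps,D\varphi_\eps^{-T}\nabla U_\eps)\det D\varphi_\eps$. Add and subtract $\int F(x,U_\eps,\nabla U_\eps)$. The strong convergence of $U_\eps$ handles the first difference. The mean value formula, \eqref{F1} and \eqref{conv} handle the second. The difference quotient of the cost thus tends to
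$$\int\big(F\dive X+F_x\cdot X-F_z\cdot DX^T\nabla u\big)+\int(F_u\dot u+F_z\cdot\nabla\dot u).$$
By \eqref{adj} the last integral equals $\Lambda_0(q)$. This is \eqref{der}, and it does not depend on the subsequence.
\end{prf}

Fields supported away from $\Sigma$ do not change the cost. Hence
\begin{equation}\label{divT}
\dive T=G\qquad\hbox{in }\{x\in\Omega\setminus\Sigma\ :\ \nabla u(x)\ne0\}.
\end{equation}
Let $x$ be a regular or isolated point of $\Sigma$, and let $S_\rho(x)$ be the sphere of centre $x$ and radius $\rho$ in the $m$-dimensional normal space through $x$. With $\nu$ its outer unit normal in that space, we define
\begin{equation}\label{Phi}
\Phi(x)=\lim_{\rho\to0}\int_{S_\rho(x)}T\nu\,d\HH^{m-1}
\end{equation}
whenever the limit exists.

\begin{rem}\label{r1}\rm
Suppose that $|\nabla u|^{2-p}\in L^1(\Omega)$, which is automatic for $p\le2$. Then Proposition \ref{pder} holds with the last two bounds in \eqref{F1} weakened to
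\begin{equation}\label{weak}
|F_u|\le C(1+|z|^p),\qquad|F_z|\le C(1+|z|^{p-1}).
\end{equation}
Indeed $\W\subset W^{1,1}_0(\Omega)$ by the Cauchy--Schwarz inequality, so \eqref{adj} is still solvable. Moreover $N_\eps^{(2-p)/2}$ converges in $L^2$, so $v_\eps$ is bounded in $W^{1,1}_0$ and converges to $\dot u$ in $L^1$. Bounded terms may therefore be added to $a_\eps$ and $b_\eps$ in \eqref{conv}. The remaining sections use the stronger bounds only through Propositions \ref{ppart} and \ref{pder}. Their conclusions then hold under \eqref{weak} at isolated points, and along the $C^{1,\kappa}$ arcs of an optimal set.
\end{rem}

\section{Case of closed connected subsets in $\R^2$}

Let $d=2$, let $\Sigma$ solve \eqref{P1}, and let $x_0\in\Sreg$. A small ball $B$ around $x_0$ is split by the $C^{1,\kappa}$ arc $\gamma$ into two parts $B^\pm$. Let $\nu$ be the unit normal pointing into $B^+$, and write $[h]=h^+-h^-$ for the difference of the traces.

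A bounded solution of \eqref{state} has H\"older continuous gradient up to a $C^{1,\kappa}$ portion of the boundary on which it vanishes \cite{Lie}. After decreasing $\kappa$ and $B$, we thus have $u\in C^{1,\kappa}(\overline{B^\pm})$, and $|\nabla u|\ge c>0$ by Lemma \ref{lbar}. So $A$ is uniformly elliptic and H\"older continuous in $\overline{B^\pm}$, and $q\in H^1(B^\pm)$ has zero trace on $\Sigma$. By Schauder theory, $q$ is $C^{1,\kappa}$ up to $\Sigma$ from both sides. For $X$ supported in $B$, \eqref{der} and \eqref{divT} give
$$\F'(X)=-\int_\Sigma\Phi\cdot X\,d\HH^1,\qquad\Phi=[T]\nu.$$
On either side of $\Sigma$ we have $q=0$, $\nabla u=u_\nu\nu$ and $\nabla q=q_\nu\nu$. Therefore
$$\Phi=\big[F-u_\nu F_z\cdot\nu+(p-1)|u_\nu|^{p-2}u_\nu q_\nu\big]\nu.$$
The derivative of the length is $\int\gamma'\cdot(X\circ\gamma)'\,ds$, so optimality gives $\lambda\gamma''=-\Phi\circ\gamma$ in the sense of distributions. If $\gamma\in C^{k,\kappa}$ with $k\ge1$, Schauder theory gives $u,q\in C^{k,\kappa}$ up to $\Sigma$. Then $\Phi\in C^{k-1,\kappa}$, and so $\gamma\in C^{k+1,\kappa}$. With Proposition \ref{ppart}, this proves the planar result.

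\begin{thm}\label{tplane}
Let $d=2$, $p>1$, and let $\Sigma$ solve \eqref{P1}. Then $\Sreg$ has full $\HH^1$ measure in $\Sigma\cap\Omega$ and is of class $C^\infty$. The functions $u$ and $q$ are smooth up to $\Sreg$ from both sides, and on $\Sreg$
$$\lambda H_\Sigma\cdot\nu+\big[F(x,0,\nabla u)-u_\nu F_z\cdot\nu+(p-1)|u_\nu|^{p-2}u_\nu q_\nu\big]=0.$$
\end{thm}

Up to the orientation of $\nu$, this is the condition of \cite[Theorem 4]{BN} when $F$ does not depend on $z$. In general the additional term $[F]$ is needed. For example, $F=|z|^p$ and $F=fu$ define the same cost, with $q=p'u$ and $q=u/(p-1)$ respectively. With this term, both give $\lambda H_\Sigma\cdot\nu+[|u_\nu|^p]=0$.

\section{Behaviour of the states in higher codimension}

In this section $m\ge2$, $\Sigma$ need not be optimal, and $\Psi$ is any chart around a point or an arc. We put $U=u\circ\Psi$, $Q=q\circ\Psi$ and $\omega=U/r^\alpha\simeq1$.

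\begin{lem}\label{lblow}
After shrinking $\CC$, we have $\omega\in\Sy^0$, and $r|D\omega|+r^2|D^2\omega|\to0$ uniformly as $r\to0$.
\end{lem}

\begin{prf}
We first show that a function $v\simeq r^\alpha$ which is $p$-harmonic in $\R^d\setminus\{r=0\}$ is a multiple of $r^\alpha$. Let $a_-$ and $a_+$ be the infimum and the supremum of $v/r^\alpha$, and suppose $a_-<a_+$. Along a sequence $R\to\infty$, the functions $v_R=R^{-\alpha}v(R\,\cdot)$ converge locally uniformly in $\{r>0\}$ to a $p$-harmonic function $v_\infty$. It differs from at least one of $a_\pm r^\alpha$.

Suppose $v_\infty\not\equiv a_-r^\alpha$. Near a contact point both gradients are nonzero, so the strong maximum principle applies to the difference. As $\{r>0\}$ is connected, $v_\infty>a_-r^\alpha$ there. Take $r_1$ as in Lemma \ref{lbar}, with $r_1^\alpha<1/4$. For a small $\eps>0$, all large $R$ in the sequence and all $|s_0|\le1$, we have
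$$v_R\ge a_-(1+\eps)w_\eps$$
on $\{r=r_1,\ |s-s_0|\le1\}$. This also holds on the rest of the boundary of $\{0<r<r_1,\ |s-s_0|<1\}$, where $(1+\eps)w_\eps\le r^\alpha$. By comparison, $v_R\ge a_-(1+\eps)r^\alpha$ for $|s|\le1$, $r\le r_1$. Letting $R\to\infty$ gives $v\ge a_-(1+\eps)r^\alpha$ everywhere, a contradiction. If $v_\infty\not\equiv a_+r^\alpha$, use $\eps<0$ and reverse the inequalities.

Now let $r_n\to0$ and let $s_n$ be near $0$. By Lemma \ref{lbar} and the interior gradient estimates, a subsequence of $r_n^{-\alpha}U(s_n+r_ns,r_ny)$ converges in $C^1_{loc}(\{r>0\})$ to a function $v$ as above. So $v=ar^\alpha$ with $a>0$. Since $\nabla v\ne0$, Schauder estimates give convergence in $C^\infty_{loc}(\{r>0\})$. The sequences being arbitrary, the lemma follows.
\end{prf}

We may thus assume that $\partial_rU\simeq|\nabla U|\simeq r^{\alpha-1}$ and that $\partial_rU$ is large throughout $\CC$. Let $\delta_hv(s,y)=v(s+h,y)-v(s,y)$. For small $h$, including $h=0$, set
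$$A_h=\int_0^1\V_z(g,\nabla U+t\,\delta_h\nabla U)\,dt,\qquad L_hv=-\dive(A_h\nabla v).$$
For a point only $L_0$ is used. The matrices $A_h\simeq r^\sigma\Id$ are bounded in $\Sy^\sigma$.

\begin{lem}\label{llin}
Let $0<\mu<\alpha$, and let $v$ be smooth for $r>0$ with $L_hv\in\Sy^{\sigma-2+\mu}$. Assume that either {\rm(i)} $v\in\Sy^{\mu'}$ for some $\mu'>0$, or {\rm(ii)} $\int_\CC r^{\sigma-2}v^2<\infty$. Then $v\in\Sy^\mu$. In case {\rm(i)} the bounds depend only on those assumed for $v$ and $L_hv$, uniformly for small $h$.
\end{lem}

\begin{prf}
The functions $\omega+t\delta_h\omega$ satisfy the conclusion of Lemma \ref{lblow} uniformly. So by \eqref{LL} and homogeneity,
$$L_hr^\mu=\big(c_h(p-1)\mu(\alpha-\mu)+o(1)\big)r^{\sigma-2+\mu}\qquad(r\to0),$$
with a function $c_h\simeq1$. Also $|L_h(s-s_0)^2|\le Cr^{\sigma-1}$, and $\mu<1$. Thus $w=r^\mu+(s-s_0)^2$ satisfies $L_hw\ge cr^{\sigma-2+\mu}$ for $r\le r_1$. Let $s_0$ range in a compact subinterval of $(s_1,s_2)\Subset I$. It suffices to prove $|v|\le Cw$ in $(s_1,s_2)\times\{r<r_1\}$. We then take $s=s_0$ and apply Schauder estimates in balls of radius $r/4$.

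In case (i), $v$ is bounded and tends to $0$ as $r\to0$, so the maximum principle applies.

In case (ii), for an arc, the local $L^2$--$L^\infty$ estimate in balls of radius comparable to $\rho$ gives, for $I'\Subset I$,
$$\int_{I'}\sup_{\rho\le|y|\le2\rho}v(s,y)^2\,ds\le C\rho^{-m}\int_{\{\rho/2<r<3\rho\}}v^2+C\rho^{2\mu}.$$
Since $\sigma-2<-m$, this is summable over small dyadic $\rho$. So we can choose $s_1,s_2$ such that $v$ is bounded near $r=0$ on the corresponding slices. For a point no such choice is needed. For large $C$, the function $\psi=(\pm v-Cw)_+\le|v|$ is then a subsolution that vanishes for $r=r_1$ and for $s=s_1,s_2$. Let $\zeta(r)$ be a cut-off equal to $0$ for $r<\rho$ and to $1$ for $r>2\rho$. Testing with $\zeta^2\psi$ gives
$$\int\zeta^2A_h\nabla\psi\cdot\nabla\psi\le C\int_{\{r<2\rho\}}r^{\sigma-2}v^2\to0\qquad(\rho\to0).$$
Hence $\psi=0$.
\end{prf}

In the chart, the adjoint equation reads
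\begin{equation}\label{eqQ}
L_0Q=\sqrt{\det g}\,F_u-\dive\big(\sqrt{\det g}\,D\Psi^{-1}F_z\big).
\end{equation}
By \eqref{F2} the right-hand side belongs to $\Sy^{-m}=\Sy^{\sigma-2+\alpha}$. Since $|\nabla u|^p/u^2\simeq r^{\sigma-2}$, inequality \eqref{hardy} gives condition (ii). Therefore
\begin{equation}\label{base}
U\in\Sy^\alpha,\qquad Q\in\Sy^{\alpha-},\qquad T\circ\Psi,\ G\circ\Psi\in\Sy^{(\alpha-m)-}.
\end{equation}

The next lemma concerns functions of $y\in\R^m$ only. It will be applied around a point and on the normal slices of a curve.

\begin{lem}\label{lexp}
In a punctured ball of $\R^m$, let $U=\omega r^\alpha$, where $\omega\simeq1$ satisfies the conclusion of Lemma \ref{lblow}, and let $Q\in\Sy^{\alpha-}$. Assume that, for some $\delta>0$,
\begin{equation}\label{slice}
\Delta_pU\in\Sy^{\sigma-1+\delta},\qquad\dive\big(DV(\nabla U)\nabla Q\big)\in\Sy^{\sigma-1+\delta}.
\end{equation}
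Then there are $a>0$, $a^*\in\R$, $b,b^*\in\R^m$ and $\delta'>0$ such that
$$U-ar^\alpha-b\cdot y\in\Sy^{1+\delta'},\qquad Q-a^*r^\alpha-b^*\cdot y\in\Sy^{1+\delta'}.$$
\end{lem}

\begin{prf}
{\it Step 1: the model operator.} Let $\bar\mu>1$ solve $(p-1)\bar\mu(\bar\mu-\alpha)=2m$. Suppose that $v\in\Sy^{\mu'}$ for some $\mu'>0$, and that $\LL v\in\Sy^{\sigma-2+\mu}$ with $\alpha<\mu<\bar\mu$, $\mu\ne1$. We claim that $v-a'r^\alpha-b'\cdot y\in\Sy^\mu$ for some $a',b'$.

By \eqref{LL}, the components of $v$ on the spherical harmonics of degree $0$ and $1$ solve Euler equations. These have particular solutions $O(r^\mu)$, and their homogeneous solutions are $1,r^\alpha$ and $r^{\alpha-1},r$ respectively. The terms $1$ and $r^{\alpha-1}$ are absent because $v\to0$. Let $n(r)$ be the $L^2(\mathbb S^{m-1})$ norm of the remaining part of $v(r\,\cdot)$. The next eigenvalue of the sphere is $2m$, so
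$$(p-1)\big((r\partial_r)^2-\alpha r\partial_r\big)n-2m\,n\ge-Cr^\mu\qquad\hbox{where }n>0.$$
Since $n(0+)=0$ and $\mu<\bar\mu$, the maximum principle gives $n\le C'r^\mu$. Interior estimates on annuli prove the claim.

{\it Step 2: a first rate for $U$.} In the variables $t=-\log r$ and $y/r$, the expression $r^m\Delta_p(r^\alpha\omega)$ is a smooth function of $\omega$ and its first two derivatives. It does not depend explicitly on $t$, and it vanishes when these derivatives vanish. Dividing by $(\alpha\omega)^{p-2}$, we can write it as $\mathcal M\omega$, where $\mathcal M$ is linear, has no term of order zero, and has coefficients bounded with all derivatives. By \eqref{LL}, as $t\to\infty$ these coefficients tend to those of
$$(p-1)(\partial_t^2-\alpha\partial_t)+\Delta_{\mathbb S^{m-1}}.$$
For large $t$ we thus have $|\mathcal M\omega|\le Ce^{-\delta t}$, $\mathcal Mt<0$ and $\mathcal Me^{-\delta t}\ge ce^{-\delta t}$. The maximum principle for $\pm\omega+C'e^{-\delta t}-\eps t$, with $\eps\to0$, gives the first inequality below for large $t_0$. Harnack's inequality on $(t_0-1,t_0+1)\times\mathbb S^{m-1}$ gives the second, with $\vartheta<1$:
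$$\osc_{t\ge t_0}\omega\le\osc_{t=t_0}\omega+Ce^{-\delta t_0}\le\vartheta\osc_{t\ge t_0-1}\omega+C'e^{-\delta t_0}.$$
So $\omega$ converges exponentially to some $a>0$. By interior estimates, $v=U-ar^\alpha\in\Sy^{\alpha+\mu}$ for some $\mu>0$.

{\it Step 3: the expansion of $U$.} Taylor's formula gives $\Delta_pU-(\alpha a)^{p-2}\LL v\in\Sy^{\sigma-2+\alpha+2\mu}$. Apply Step 1, in which necessarily $a'=0$. For every $\mu_1\ne1$ with $\alpha<\mu_1<\min\{\alpha+2\mu,1+\delta,\bar\mu\}$, we get $v-b\cdot y\in\Sy^{\mu_1}$ for some $b$. If $\alpha+2\mu\le1$, this allows us to replace $\mu$ by $3\mu/2$. After finitely many repetitions we can take $\mu_1>1$.

{\it Step 4: the expansion of $Q$.} We now know that $DV(\nabla U)-DV(a\nabla r^\alpha)\in\Sy^{\sigma+1-\alpha}$. Hence $\LL Q\in\Sy^{(\sigma-1)-}$, and Step 1 gives $Q-a^*r^\alpha\in\Sy^{1-}$. The function $\hat Q=Q-(a^*/a)U\in\Sy^{1-}$ also satisfies the second condition in \eqref{slice}, because $DV(z)z=(p-1)V(z)$. Thus $\LL\hat Q\in\Sy^{\sigma-2+\mu}$ for all $\mu<\min\{2-\alpha,1+\delta\}$. Step 1 with some $\mu>1$, together with Step 3, concludes the proof.
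\end{prf}

Finally we compute the flux. Suppose that $\ell<p-1$ and that, on $S_r(x)$,
\begin{equation}\label{grad}
\nabla u=k\nu+b+o(1),\qquad\nabla q=k^*\nu+b^*+o(1),
\end{equation}
where $k=\alpha ar^{\alpha-1}$ and $k^*=\alpha a^*r^{\alpha-1}$. The part $(F+fq)\Id-\nabla u\otimes F_z$ of $T$ is $O(r^{\ell(\alpha-1)})=o(r^{1-m})$. The remaining part is the derivative of $E(z)=z\otimes V(z)-\frac1p|z|^p\Id$ at $\nabla u$ in the direction $\nabla q$. With $\Pi=\Id+(p-2)\nu\otimes\nu$, Taylor's formula gives
$$E(k\nu+b)\nu=\frac{k^p}{p'}\,\nu+k^{p-1}\Pi b+O(k^{p-2}|b|^2),$$
and this may be differentiated in $(k,b)$. Consequently
$$T\nu=(p-1)k^{p-1}k^*\nu+k^{p-2}\,\Pi\big((p-1)k^*b+kb^*\big)+o(r^{1-m}).$$
The first term has zero integral on the sphere. On normal vectors, the mean of $\Pi$ is multiplication by $(m+p-2)/m$. Since $(p-1)(\alpha-1)=1-m$, we conclude that \eqref{grad} implies \eqref{force}.

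\section{Case of points in $\R^d$, $d>1$}

Let $m=d$, $\Sigma\in\B(\Omega)$ and $x_0\in\Sigma$. By \eqref{base}, $G$ is integrable near $x_0$, so \eqref{divT} shows that the limit \eqref{Phi} exists. Take $X$ supported in a small ball around $x_0$ and equal to a constant $\xi$ near $x_0$. Proposition \ref{pder} applies, since $|\nabla u|\simeq r^{\alpha-1}$. Integrating by parts outside $B_\rho(x_0)$ and letting $\rho\to0$ gives
$$\F'(X)=-\Phi(x_0)\cdot\xi.$$
The deformation does not change $\HH^0(\Sigma)$, so this derivative vanishes if $\Sigma$ is optimal.

If $\ell<p-1$, the right-hand sides of \eqref{eqU} and \eqref{eqQ} belong to
\begin{equation}\label{rhs}
\Sy^0\qquad\hbox{and}\qquad\Sy^{\ell(\alpha-1)}+\Sy^{(\ell-1)(\alpha-1)-1},
\end{equation}
and all three exponents exceed $\sigma-1$. So Lemma \ref{lexp} applies and gives \eqref{grad}. We collect these facts.

\begin{thm}\label{tpoints}
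Let $p>d\ge2$, $\Sigma\in\B(\Omega)$ and $x_0\in\Sigma$. Then $\Phi(x_0)$ exists, and the derivative of $\F$ when $x_0$ moves with velocity $\xi$ is $-\Phi(x_0)\cdot\xi$. If $\ell<p-1$, then \eqref{exp} and \eqref{force} hold at $x_0$ with $m=d$.

If $\Sigma$ solves \eqref{P0}, then $\Phi=0$ at each of its points. For $\ell<p-1$ this means
$$(p-1)a^*b+a\,b^*=0,$$
and for the compliance it means $b=0$, that is, $u(x_0+y)=a|y|^\alpha+o(|y|)$.
\end{thm}

For the compliance, the quantity appearing in \cite[Theorems 5 and 6]{BN} is $-|\partial_ru|^p$, which is asymptotic to $-(\alpha a)^pr^{\alpha-m}$. It diverges, and its leading term is independent of the direction whether or not $\Sigma$ is optimal. The information on optimality is carried by $b$.

\begin{rem}\label{r2}\rm
If $f>0$ in $\Omega$, Theorem \ref{tpoints} holds under the weaker bounds \eqref{weak}, hence for every smooth $F$ satisfying \eqref{F2}. Indeed, the field $W=|\nabla u|^{(p-2)/2}\nabla u$ belongs to $H^1_{loc}(\Omega\setminus\Sigma)$. This is the classical difference quotient estimate \cite[Chapter 4]{Lin}, to which a smooth $f$ adds only a term $O(h^2)$. Since $V(\nabla u)=|W|^{1-2/p}W$, the equation gives $f\le C|\nabla u|^{(p-2)/2}|DW|$ a.e. Thus $|\nabla u|^{2-p}\in L^1_{loc}(\Omega\setminus\Sigma)$. Moreover $|\nabla u|$ is bounded below near $\Sigma$ by Lemma \ref{lblow}, and near $\partial\Omega$ by \cite{Lie} and Hopf's lemma. So Remark \ref{r1} applies.
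\end{rem}

\section{Case of closed connected subsets in $\R^d$ with $d>2$}

Let $m=d-1\ge2$. For now an optimal arc is only known to be $C^{1,\kappa}$, which is not enough to obtain \eqref{slice} on its normal slices. We first improve the regularity in the variable $s$.

Let $\tau=j+\theta$, with $j\ge0$ an integer and $0\le\theta\le1$. We write $v\in\Sy^\mu_\tau$ if $\partial_s^iv\in\Sy^{\mu-}$ for $i\le j$, and $|h|^{-\theta}\delta_h\partial_s^jv$ stays bounded in $\Sy^{\mu-}$ as $h\to0$. The two ways of writing an integer $\tau$ give the same class, and the classes decrease as $\tau$ grows. For functions of $s$ alone, $C^\tau$ means $C^{j,\theta}_{loc}$ with $0<\theta\le1$. Fix $\eta=1/n<\min\{\alpha,\kappa\}$, with $n$ an integer. From now on $\tau$ is a multiple of $\eta$. We need four properties.

\smallskip
(a) By the Leibniz rule, $\Sy^\mu_\tau\cdot\Sy^{\mu'}_\tau\subset\Sy^{\mu+\mu'}_\tau$. Also $D\Sy^\mu_\tau\subset\Sy^{\mu-1}_\tau$.

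(b) Let $D\Psi\in\Sy^0_\tau$ and $U\in\Sy^\alpha_\tau$. Let $E(x,M,u,z)$ be smooth, with $|D^i_{(x,M,u)}D^k_zE|\le C_{ik}|z|^{l-k}$, for large $|z|$ and $M$ near the orthogonal group. Then $E(\Psi,D\Psi,U,\nabla U)\in\Sy^{l(\alpha-1)}_\tau$. This follows from the chain rule and the mean value formula. The latter applies because $\partial_rU\simeq r^{\alpha-1}$, so that $|z|\simeq r^{\alpha-1}$ on the segment from $\nabla U(s,y)$ to $\nabla U(s+h,y)$.

(c) We have $\Sy^\mu_\tau\subset\Sy^{\mu-\eta}_{\tau+\eta}$. Indeed, write $\tau=j+\theta$ with $\theta+\eta\le1$, and let $w=D^k\partial_s^jv$ and $\mu'<\mu-k$. Then $|\delta_hw|\le C|h|^\theta r^{\mu'}$, and
$$|\partial_sw|\le r^{-1}|\delta_rw|+\sup_{|h|\le r}|\delta_h\partial_sw|\le Cr^{\mu'+\theta-1}.$$
The first bound for $|h|\ge r$ and the second for $|h|\le r$ give $|\delta_hw|\le C|h|^{\theta+\eta}r^{\mu'-\eta}$.

(d) If $v\in\Sy^\mu_\tau$ with $\mu>-m$ and $\tau>0$, and $v$ vanishes for $r$ near $r_0$, then $s\mapsto\int v(s,y)\,dy$ belongs to $C^\tau$. This is because $r^{\mu'}$ is locally integrable in $\R^m$ for $\mu'>-m$.

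\begin{lem}\label{ltan}
If a chart satisfies $D\Psi\in\Sy^0_\tau$, then $U,Q\in\Sy^\alpha_\tau$ and $T\circ\Psi,\ G\circ\Psi\in\Sy^{\alpha-m}_\tau$.
\end{lem}

\begin{prf}
The assertion on $T$ and $G$ follows from the one on $U$ and $Q$, by (a), (b) and \eqref{F2}. For $\tau=0$ the lemma is \eqref{base}. By induction assume $U,Q\in\Sy^\alpha_{\tau-\eta}$, and write $\tau=j+\theta$ with $\eta\le\theta\le1$. By (c), the functions
$$U_h=|h|^{-\theta}\delta_h\partial_s^jU,\qquad Q_h=|h|^{-\theta}\delta_h\partial_s^jQ$$
are bounded in $\Sy^{(\alpha-\eta)-}$, and $\alpha-\eta>0$. By Lemma \ref{llin}(i), it suffices to bound their images under $L_0$ or $L_h$ in $\Sy^{(-m)-}$.

The right-hand side of \eqref{eqU} belongs to $\Sy^0_\tau$. If $j=0$, denote translation by $h$ with a superscript. Then
$$\delta_h\big(\V(g,\nabla U)\big)=A_h\nabla\delta_hU+\big(\V(g^h,\nabla U^h)-\V(g,\nabla U^h)\big).$$
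The last bracket, divided by $|h|^\theta$, is bounded in $\Sy^{(1-m)-}$, because $g\in\Sy^0_\theta$. This bounds $L_hU_h$.

If $j\ge1$, then $\partial_s^j\big(\V(g,\nabla U)\big)=A_0\nabla\partial_s^jU+R_j$. Here $R_j$ is a sum of derivatives of $\V$ at $(g,\nabla U)$, multiplied by factors $\partial_s^ig$ with $i\le j$ and $\partial_s^i\nabla U$ with $i\le j-1$. Since $j-1+\theta\le j\le\tau-\eta$, the induction hypothesis gives
$$R_j\in\Sy^{1-m}_\theta,\qquad A_0\in\Sy^\sigma_\theta,\qquad\nabla\partial_s^jU\in\Sy^{(\alpha-1)-}.$$
Applying $|h|^{-\theta}\delta_h$ and taking the divergence bounds $L_0U_h$. In both cases $U\in\Sy^\alpha_\tau$.

By (b) we now have $A_0\in\Sy^\sigma_\tau$, and the right-hand side of \eqref{eqQ} belongs to $\Sy^{-m}_\tau$. Expand $|h|^{-\theta}\delta_h\partial_s^j(A_0\nabla Q)-A_0\nabla Q_h$ by the Leibniz rule. Each term requires regularity in $s$ of order at most $j\le\tau-\eta$ for $\nabla Q$, so it is bounded in $\Sy^{(1-m)-}$. This bounds $L_0Q_h$.
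\end{prf}

\noindent{\it Smoothness of the curve.} Let $\Sigma$ solve \eqref{P1} and let $x_0\in\Sreg$. By Proposition \ref{ppart} we may use the chart \eqref{chart}. Regard $s$ and $y$ as functions of $x$, and put $J=\sqrt{\det g}$. Take $X=\xi(s)\chi(y)$, where $\xi\in C^\infty_c(I;\R^d)$ and $\chi$ is a cut-off equal to $1$ near $y=0$. Proposition \ref{pder} and optimality give $\int_I\big((\lambda\gamma'+P)\cdot\xi'+R\cdot\xi\big)\,ds=0$, that is,
\begin{equation}\label{weakEL}
(\lambda\gamma'+P)'=R,
\end{equation}
where
$$P(s)=\int\chi\,T\nabla_xs\,J\,dy,\qquad R(s)=\int(T\nabla_x\chi+\chi G)J\,dy.$$
Suppose that $\gamma'\in C^\tau$, as is the case for $\tau=\eta$. Then $O\in C^\tau$. The operator $\delta_h\partial_s^j$ acts on the terms \eqref{terms} by acting on $O$, so $D\Psi\in\Sy^0_\tau$. By Lemma \ref{ltan} and (a)--(c), the integrands of $P$ and $R$ belong to
$$\Sy^{\alpha-m}_\tau\subset\Sy^{\alpha-\eta-m}_{\tau+\eta}.$$
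Since $\eta<\alpha$, (d) gives $P,R\in C^{\tau+\eta}$. Then \eqref{weakEL} gives $\gamma'\in C^{\tau+\eta}$. By induction, $\gamma\in C^\infty$.

\medskip
\noindent{\it The condition of optimality.} We now use the smooth chart $\Psi(s,y)=\gamma(s)+\sum_iy_in_i(s)$. In it $r$ is the distance from $\Sigma$, $\nabla_xr=\nu$, $g-\Id\in\Sy^1$, and Lemma \ref{ltan} applies for every $\tau$. Equation \eqref{divT} becomes
$$\partial_s(JT\nabla_xs)+\sum_i\partial_{y_i}(JT\nabla_xy_i)=JG.$$
Integrating on a normal annulus, we find
$$\int_{|y|=\rho'}JT\nu-\int_{|y|=\rho}JT\nu=\int_{\rho<|y|<\rho'}\big(JG-\partial_s(JT\nabla_xs)\big)\,dy.$$
The last integrand belongs to $\Sy^{(\alpha-m)-}$, so $\int_{|y|=\rho}JT\nu$ converges as $\rho\to0$, locally uniformly in $s$. Moreover $\rho\int_{|y|=\rho}|T|\to0$, so the factor $J=1+O(\rho)$ can be dropped. Hence the limit \eqref{Phi} exists and is continuous.

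Let $X$ be supported in the chart. Integrate \eqref{der} by parts outside the tube $\{r<\rho\}$, and use $X=X(\gamma(s))+O(\rho)$ on its boundary. In the limit,
$$\F'(X)=-\int_\Sigma\Phi\cdot X\,d\HH^1.$$
The derivative of the length is $-\int_\Sigma H_\Sigma\cdot X\,d\HH^1$, where $H_\Sigma=\gamma''$. Thus $\lambda H_\Sigma+\Phi=0$.

\medskip
\noindent{\it The explicit form.} Let $\ell<p-1$. Since $\partial_sU,\partial_sQ\in\Sy^{\alpha-}$ and $g-\Id\in\Sy^1$, the fields
$$\V(g,\nabla U)-V\big((0,\nabla_yU)\big),\qquad A_0\nabla Q-DV\big((0,\nabla_yU)\big)(0,\nabla_yQ)$$
belong to $\Sy^{(2-m)-}$. Their divergences belong to $\Sy^{(\sigma-1+\alpha)-}$. Together with \eqref{rhs}, this shows that $U(s,\cdot)$ and $Q(s,\cdot)$ satisfy \eqref{slice} for every $s$. Lemma \ref{lexp} gives \eqref{exp}. It also gives \eqref{grad}, because $\nabla u=\sum_i\partial_{y_i}U\,n_i+o(1)$, and likewise for $q$. Hence \eqref{force} holds. This completes the proof of our main result.

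\begin{thm}\label{tcurves}
Let $d>2$, $p>d-1$, let $F$ satisfy \eqref{F1}--\eqref{F2}, and let $\Sigma$ solve \eqref{P1}. Then $\Sreg$ is relatively open, has full $\HH^1$ measure in $\Sigma\cap\Omega$, and is of class $C^\infty$. At every point of $\Sreg$ the flux \eqref{Phi} of the tensor \eqref{T} exists, and
$$\lambda H_\Sigma+\Phi=0.$$
If $\ell<p-1$, in particular if $F=F(x,u)$, the expansions \eqref{exp} hold at every point of $\Sreg$ with $\alpha=(p-d+1)/(p-1)$, and the condition reads
$$\lambda H_\Sigma+c_{d-1,p}\,a^{p-2}\big((p-1)a^*b+a\,b^*\big)=0.$$
For the compliance it reduces to $\lambda H_\Sigma+p'\,c_{d-1,p}\,a^{p-1}b=0$.
\end{thm}

\begin{thebibliography}{99}
\small

\bibitem{AB} V. Agostiniani, S. Borghini, {\it Estimates for the $p$-Green function near the pole}, arXiv:2607.27071.

\bibitem{BG} L. Boccardo, T. Gallou\"et, {\it Non-linear elliptic and parabolic equations involving measure data}, J. Funct. Anal. 87 (1989), 149--169.

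\bibitem{Bul} B. Bulanyi, {\it Partial regularity for the optimal $p$-compliance problem with length penalization}, Calc. Var. Partial Differential Equations 61 (2022); arXiv:2101.04231.

\bibitem{BL} B. Bulanyi, A. Lemenant, {\it Regularity for the planar optimal $p$-compliance problem}, ESAIM Control Optim. Calc. Var. 27 (2021), no. 35.

\bibitem{BMMTV} G. Buttazzo, F. P. Maiale, D. Mazzoleni, G. Tortone, B. Velichkov, {\it Regularity of the optimal sets for a class of integral shape functionals}, arXiv:2212.09118.

\bibitem{BMS} G. Buttazzo, E. Mainini, E. Stepanov, {\it Stationary configurations for the average distance functional and related problems}, Control Cybernet. 38 (2009), 1107--1130.

\bibitem{BN} G. Buttazzo, A. Nayam, {\it Stationary configuration of some optimal shaping}, arXiv:1304.4365.

\bibitem{BS} G. Buttazzo, F. Santambrogio, {\it Asymptotical compliance optimization for connected networks}, Netw. Heterog. Media 2 (2007), 761--777.

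\bibitem{CF} E. Casas, L. A. Fern\'andez, {\it Distributed control of systems governed by a general class of quasilinear elliptic equations}, J. Differential Equations 104 (1993), 20--47.

\bibitem{CLLS} A. Chambolle, J. Lamboley, A. Lemenant, E. Stepanov, {\it Regularity for the optimal compliance problem with length penalization}, SIAM J. Math. Anal. 49 (2017), 1166--1224.

\bibitem{DS} L. Damascelli, B. Sciunzi, {\it Regularity, monotonicity and symmetry of positive solutions of $m$-Laplace equations}, J. Differential Equations 206 (2004), 483--515.

\bibitem{Fal} K. J. Falconer, {\it The Geometry of Fractal Sets}, Cambridge University Press, 1985.

\bibitem{GT} D. Gilbarg, N. S. Trudinger, {\it Elliptic Partial Differential Equations of Second Order}, Springer, 2001.

\bibitem{HKM} J. Heinonen, T. Kilpel\"ainen, O. Martio, {\it Nonlinear Potential Theory of Degenerate Elliptic Equations}, Oxford University Press, 1993.

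\bibitem{KV} S. Kichenassamy, L. V\'eron, {\it Singular solutions of the $p$-Laplace equation}, Math. Ann. 275 (1986), 599--615.

\bibitem{LN} J. L. Lewis, K. Nystr\"om, {\it Quasi-linear PDEs and low-dimensional sets}, J. Eur. Math. Soc. 20 (2018), 1689--1746.

\bibitem{Lie} G. M. Lieberman, {\it Boundary regularity for solutions of degenerate elliptic equations}, Nonlinear Anal. 12 (1988), 1203--1219.

\bibitem{Lin} P. Lindqvist, {\it Notes on the Stationary $p$-Laplace Equation}, Springer, 2019.

\bibitem{Lun} N. L. P. Lundstr\"om, {\it Phragm\'en--Lindel\"of theorems and $p$-harmonic measures for sets near low-dimensional hyperplanes}, arXiv:1503.05382.

\bibitem{Maz} R. Mazzeo, {\it Elliptic theory of differential edge operators I}, Comm. Partial Differential Equations 16 (1991), 1615--1664.

\bibitem{Tol} P. Tolksdorf, {\it Regularity for a more general class of quasilinear elliptic equations}, J. Differential Equations 51 (1984), 126--150.

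\end{thebibliography}
\end{document}
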